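# An Integral Test for the Almost Sure Compressibility of i.i.d. Sequences With a Sublinear Number of Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*—An i.i.d. sequence is known to be $\ell_p$-compressible exactly when its $p$th moment is infinite. This criterion says that $o(n)$ of the first $n$ terms carry nearly all the energy, but not how many are needed. For every distribution not concentrated at zero, and every nondecreasing integer sequence $k_n\to\infty$, we determine the almost sure lower limit of the energy fraction carried by the $k_n$ largest terms. It is the critical parameter of a deterministic integral test. No density, moment, or regular variation is assumed. We deduce that, up to an arbitrarily small loss in the energy fraction, an almost sure guarantee costs at most a factor of order $\log\log n$ over a nondecreasing number of terms that suffices with high probability. For regularly varying tails of index less than $p$, this order is attained, and the required number of terms obeys a law of the iterated logarithm with an explicit constant.**

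***Index Terms*—Compressible prior, heavy-tail distribution, integral test, law of the iterated logarithm, trimmed sum.**

## I. Introduction

The guarantees of compressed sensing depend on the number of coefficients needed to approximate a signal. For a stochastic model, one therefore wants to know how this number grows with the length $n$ of the signal.

Following Cevher [1], Amini, Unser, and Marvasti [2] called a distribution $\ell_p$-compressible if $o(n)$ out of $n$ independent samples retain any prescribed fraction of the $\ell_p$ energy, with any prescribed probability (both less than one). They showed that an exponential moment rules out $\ell_1$-compressibility. Their main theorem [2, Th. 3] states that distributions attracted to a stable law of index $\alpha<1$ are $\ell_1$-compressible.

Gribonval, Cevher, and Davies [3] computed, for distributions with a density, the almost sure limit of the retained energy when the number of terms is proportional to $n$. Their result identifies $\mathcal E\{|x|^p\}=\infty$ as the criterion for compressibility. Silva and Derpich [4] extended the analysis to stationary ergodic sequences, and Silva [5] to asymptotically mean stationary ones. For a compressible distribution, however, every linear number of terms retains all the energy in the limit. These results do not decide whether a given sublinear number suffices.

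The theory of order statistics gives partial answers. Pruitt [6] found the almost sure lower limit of the ratio of the single largest term to the sum, for arbitrary distributions. Horváth and Shao [7] proved a law of the iterated logarithm for the reciprocal ratio in stable domains of attraction. For the sum with its $k_n$ largest terms removed, Haeusler and Mason [8] and Haeusler [9] obtained strong laws under regular variation, in which the scale $k_n\asymp\log\log n$ already appears. Kesseböhmer and Schindler [10] gave sufficient conditions for such laws under general distributions. The laws in [8]–[10] use deterministic normalizations, whereas compressibility compares the trimmed sum with the full random sum.

In this paper, we treat every nonzero distribution and every nondecreasing $k_n\to\infty$. Theorem 1 gives the exact almost sure lower limit of the retained energy, and hence a necessary and sufficient condition for $k_n$ terms to retain all of it. We are not aware of an earlier result of this generality. Theorem 2 uses the test to turn the probabilistic guarantees of [2] into pathwise ones. Theorem 3 gives the exact almost sure upper envelope of the required number of terms under the hypothesis of [2, Th. 3].

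Two ingredients are borrowed. The variational formula for a sum of largest terms is standard in optimization [11]. Linearizing a self-normalized event by an auxiliary parameter, and then changing measure, is the approach of [7] and [12]. The work here consists in making these estimates uniform over all distributions, and in controlling the dependence between scales. For this purpose, we index events by the size of the total energy rather than by $n$.

## II. Energy Fractions of Finite Sequences

### A. Definitions and Notations

*Definition 1:* Fix $p>0$. For a scalar sequence $\{x_i\}$, let $y_i=|x_i|^p$ and $S_n=y_1+\dots+y_n$. For an integer $k\ge1$, let $\rho_n(k)$ be the sum of the $k$ largest of $y_1,\dots,y_n$, divided by $S_n$. We set $\rho_n(k)=1$ if $k\ge n$ or $S_n=0$. For $0<r<1$, define
$$\kappa_n(r)=\min\{k\ge 1:\rho_n(k)\ge r\}.$$

In the notation of [2], $\kappa_n(r)=\kappa_p(r^{1/p};\{x_i\}_{i=1}^n)$.

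*Definition 2:* For $0<r<1$, $t>0$, and $y\ge0$, let
$$g_{r,t}(y)=ry-(y-t)_+=\min(y,t)-(1-r)y.$$

This function is nondecreasing in $t$. For $r<r'<1$, it satisfies
$$-y\le g_{r,t}(y)\le r\min(y,t),\qquad g_{r',t}(y)=g_{r,t}(y)+(r'-r)y\ge \frac{r'}{r}\,g_{r,t}(y).\tag{1}$$

### B. Results

The following form of the identity in [11] removes the need to sort the sequence.

*Lemma 1:* We have $\rho_n(k)<r$ if and only if $\sum_{i\le n}g_{r,t}(y_i)>kt$ for some $t>0$.

*Proof:* For every $t>0$, the sum of the $k$ largest terms is at most $kt+\sum_{i\le n}(y_i-t)_+$. Equality holds when $t$ is the $k$th largest term, or in the limit $t\downarrow0$ if that term is zero or $k>n$. Comparing the infimum over $t$ with $rS_n$ gives the claim. ∎

## III. Almost Sure Compressibility of i.i.d. Sequences

### A. Definitions and Notations

From now on, the $x_i$ are i.i.d. with $P(x_1\ne0)>0$, so that $S_n\to\infty$ almost surely. We write $y$ for a copy of $y_1$, $\mu$ for its law, and
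$$G(v)=P(y>v),\qquad a(v)=\frac{\mathcal E\{y;\,y\le v\}}{v},\qquad h(v)=a(v)+G(v)=\mathcal E\{\min(y/v,1)\}.$$
The probabilistic counterpart of $\kappa_n$ introduced in [2] is
$$\tilde\kappa_n(r,\delta)=\min\{k\ge1:P(\rho_n(k)\ge r)\ge\delta\}.$$
The distribution is $\ell_p$-compressible if $\tilde\kappa_n(r,\delta)=o(n)$ for all $r,\delta<1$.

*Definition 3:* A "budget" is a nondecreasing sequence of positive integers $k_n\to\infty$.

*Definition 4:* For $0<r<1$ and real $n,k,s>0$, let
$$B_r(n,k,s)=\inf_{\lambda\ge0}\;e^{-\lambda s}\Big(\mathcal E\big\{e^{\lambda g_{r,s/k}(y)}\big\}\Big)^{n}.$$
For a given budget, define
$$\Phi_r(s)=\sup_{n\in\mathbb N}B_r(n,k_n,s),\qquad J(r)=\int_1^\infty\Phi_r(s)\,\frac{ds}{s}.$$

The expectation is always finite, since $g_{r,t}\le t$. The function $B_r$ takes values in $[0,1]$, is nondecreasing in $r$, and is nonincreasing in $k$. It is upper semicontinuous in $s$, so $\Phi_r$ is measurable. Moreover,
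$$B_r(\ell n,\ell k,\ell s)=B_r(n,k,s)^{\ell},\qquad \ell>0.\tag{2}$$

### B. Main Results

*Theorem 1:* For every distribution with $P(x_1\neq 0)>0$ and every budget, almost surely,
$$\liminf_{n\to\infty}\rho_n(k_n)=\sup\{r\in(0,1):J(r)<\infty\},\tag{3}$$
where $\sup\emptyset=0$. In particular, $\rho_n(k_n)\to1$ almost surely if and only if $J(r)<\infty$ for all $r<1$.

The proof relies on three lemmas, which are proved in the appendices. None of their constants depends on the distribution. The first one bounds $B_r$ by truncated moments.

*Lemma 2:* Let $C_r=12/(1-r)$ and $v=2s/((1-r)k)$. Then
$$B_r(n,k,s)\le\left(\frac{C_r\,a(v)}{k/n+h(v)}\right)^{k/r}.\tag{4}$$
Consequently, for $k\ge1$ and $N>0$,
$$B_r(n,k,s)\le C_r\,n\,h(s),\qquad \int_0^\infty\sup_{0<n\le N}B_r(n,1,s)\,\frac{ds}{s}\le C_r\log(1+N).\tag{5}$$

The second one is a converse to Chernoff's bound. It is essential that its exponent $\gamma$ be less than one.

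*Lemma 3:* Let $0<r<r'<1$. There are $K\in\mathbb N$, $b\ge1$, and $c_0,\gamma\in(0,1)$, depending only on $r$ and $r'$, with the following property. If $k\ge K$ and $B_r(n,k,s)>0$, then some integer $1\le m\le n$ satisfies
$$P\Big(\sum_{i\le m}g_{r',s/k}(y_i)>s,\ \ S_m\le bs\Big)\ge c_0\,B_r(n,k,s)^\gamma.\tag{6}$$

The third one controls all lengths $n$ at once.

*Lemma 4:* Let $0<r<r'<1$ and $b\ge1$. There are $n_0$ and $C$, depending only on $r,r',b$, such that for every budget and every $s>0$,
$$P\Big(\exists\, n\ge n_0:\ \sum_{i\le n}g_{r,s/k_n}(y_i)>s,\ \ S_n\le bs\Big)\le C\,\Phi_{r'}(s).\tag{7}$$

*Proof of Theorem 1:* Fix $0<r<r'<1$, and put $\Delta=(r'-r)/2$ and $r_1=r+\Delta$. Since $J$ is nondecreasing, it is enough to prove two implications:

1) if $J(r')<\infty$, then almost surely $\rho_n(k_n)\ge r$ for all large $n$;
2) if $J(r)=\infty$, then almost surely $\rho_n(k_n)<r'$ for infinitely many $n$.

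*First implication.* Let $E(s)$ be the event in (7) for the pair $(r_1,r')$ and $b=2/\Delta$. By Lemma 4 and Fubini's theorem,
$$\int_1^\infty \mathbf 1_{E(s)}\,\frac{ds}{s}<\infty\quad\text{almost surely}.\tag{8}$$
Suppose that $\rho_n(k_n)<r$ for some $n\ge n_0$, and take $t$ from Lemma 1. Then $k_nt<rS_n$, so that
$$I_n=\big[k_nt+\Delta S_n/2,\ k_nt+\Delta S_n\big]\subset[\Delta S_n/2,\ S_n].$$
For $s\in I_n$, we have $S_n\le bs$ and $s/k_n\ge t$. Hence
$$\sum_{i\le n}g_{r_1,s/k_n}(y_i)\ge\sum_{i\le n}g_{r,t}(y_i)+\Delta S_n>s.$$
Thus $E(s)$ occurs for all $s\in I_n$, and $\int_{I_n}ds/s\ge\Delta/2$. Because $S_n\to\infty$, infinitely many such $n$ would contradict (8).

*Second implication.* Take $K,b,c_0,\gamma$ from Lemma 3 for the pair $(r,r_1)$. Let $\Phi^*(s)$ be the supremum of $B_r(n,k_n,s)$ over those $n$ with $k_n\ge K$. Only finitely many $n$ are omitted, so (5) gives $\int_1^\infty\Phi^*(s)\,ds/s=\infty$.

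We first select well-separated scales. For $A\in\mathbb N$, let $U_A=\{s\ge1:\Phi^*(s)>e^{-A}\}$ and $u_A=\int_{U_A}ds/s$. The sequence $u_A\in[0,\infty]$ is nondecreasing, and $\sum_Ae^{1-A}u_A=\infty$. Therefore $u_A\ge e^{(1+\gamma)A/2}$ for infinitely many $A$.

Fix a large $A$ of this kind, and put $M=\lceil e^{\gamma A}/c_0\rceil$. The set $U_A$ meets at least $u_A/A$ of the intervals $[e^{iA},e^{(i+1)A})$, $i\ge0$. Since $\gamma<1$, this number exceeds $2M+1$. We can thus choose $s_1,\dots,s_M\in U_A$ with
$$s_1\ge e^A,\qquad s_{j+1}\ge e^As_j.$$
For each $j$, choose $n_j$ with $k_{n_j}\ge K$ and $B_r(n_j,k_{n_j},s_j)>e^{-A}$. Put $t_j=s_j/k_{n_j}$, and for $\beta\le1$ define
$$F_j(\beta)=\Big\{\exists\,1\le m\le n_j:\ \sum_{i\le m}g_{r_1,t_j}(y_i)>\beta s_j,\ \ S_m\le bs_j\Big\},\qquad T(\beta)=\sum_{j\le M}P(F_j(\beta)).$$
Lemma 3 gives $1\le T(1)\le T(\beta)\le M$.

Next, we choose a level at which $T$ is insensitive to a small shift. Let $\xi=be^{-A}$. There is an integer $0\le l\le\log_2M$ such that $\beta=1-l\xi$ satisfies
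$$T(\beta-\xi)\le2T(\beta),\tag{9}$$
since otherwise repeated doubling would make $T$ exceed $M$. For large $A$, this $\beta$ is greater than both $r_1/r'$ and $\xi$.

Let $\tau_j$ be the first $m$ that realizes $F_j(\beta)$, with $\tau_j=\infty$ if there is none. This is a stopping time. For $i<j$, on $F_i(\beta)\cap F_j(\beta)$ we have
$$S_{\tau_i}\le bs_i\le\xi s_j<\beta s_j<S_{\tau_j}.$$
Hence $\tau_i<\tau_j$, and the first $\tau_i$ terms contribute at most $\xi s_j$ to the sum that defines $F_j(\beta)$. It follows that the shifted sequence $y_{\tau_i+1},y_{\tau_i+2},\dots$ realizes $F_j(\beta-\xi)$. By the strong Markov property,
$$P\big(F_i(\beta)\cap F_j(\beta)\big)\le P(F_i(\beta))\,P(F_j(\beta-\xi)).$$
Together with (9), the Cauchy–Schwarz inequality for $\sum_j\mathbf 1_{F_j(\beta)}$ yields
$$P\Big(\bigcup_jF_j(\beta)\Big)\ge\frac{T(\beta)^2}{T(\beta)+4T(\beta)^2}\ge\frac15.$$

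On $F_j(\beta)$, with $m=\tau_j$, relation (1) gives
$$S_m\ge\sum_{i\le m}g_{r',t_j}(y_i)>\frac{r'}{r_1}\beta s_j\ge s_j\ge k_mt_j.$$
By Lemma 1, the event $\{\exists m:\ S_m>e^A,\ \rho_m(k_m)<r'\}$ has probability at least $1/5$. These events decrease with $A$, and $A$ can be taken arbitrarily large. So $\rho_m(k_m)<r'$ occurs infinitely often with probability at least $1/5$. This last event is invariant under finite permutations of the $y_i$, and the Hewitt–Savage zero–one law completes the proof. ∎

The test allows us to compare the random number $\kappa_n$ with the deterministic number $\tilde\kappa_n$, without any assumption on the tail.

*Theorem 2:* For $0<r<r'<1$, there are $K$ and $\delta<1$, depending only on $r$ and $r'$, such that for every distribution with $P(x_1\ne0)>0$, almost surely,
$$\kappa_n(r)\le K\,\lceil\log\log n\rceil\,\max_{m\le n}\tilde\kappa_m(r',\delta)\qquad\text{for all large }n.\tag{10}$$

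*Proof:* Let $r_1=(r+r')/2$. Take $K$ and $c_0$ from Lemma 3 for the pair $(r_1,r')$, and set $\delta=1-c_0/4$. Let $\bar k_n=K\max_{m\le n}\tilde\kappa_m(r',\delta)$, and let $\ell_n$ be the least positive integer $\ell$ with $n\le\exp(e^\ell)$. Then $k_n=\ell_n\bar k_n$ is a budget.

Suppose that $\ell_n=\ell$, and put $B'=B_{r_1}(n/\ell,\bar k_n,s/\ell)$. If $B'>0$, Lemmas 1 and 3 provide $m\le n$ such that
$$c_0B'\le P\big(\rho_m(\bar k_n)<r'\big)\le1-\delta.$$
Thus $B'\le1/4$, and (2) gives
$$B_{r_1}(n,k_n,s)=(B')^\ell\le4^{1-\ell}B_{r_1}(n/\ell,1,s/\ell).$$
Grouping the indices $n$ by the value of $\ell_n$ and using (5), we obtain
$$J(r_1)\le C_{r_1}\sum_{\ell\ge1}4^{1-\ell}\log\big(1+\exp(e^\ell)\big)<\infty.$$
By Theorem 1, $\liminf\rho_n(k_n)\ge r_1>r$ almost surely, which proves (10). ∎

We now evaluate the test when $G$ varies regularly with index $-\alpha$, where $0<\alpha<1$. This means that the tail of $|x|$ varies regularly with index $-\alpha p$. For $p=1$, it covers every distribution in [2, Th. 3]. Define
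$$\psi_r(\theta)=\int_0^\infty\big(e^{\theta g_{r,1}(z)}-1\big)\,\alpha z^{-\alpha-1}\,dz,\qquad\theta\ge0.\tag{11}$$
This function is finite, strictly convex in $\theta$, and continuous in $r$. We have $\psi_r(0)=0$, $\psi_r(\theta)/\theta\to-\infty$ as $\theta\downarrow0$, and $\psi_r(\theta)\to\infty$ as $\theta\to\infty$. Hence $\psi_r$ has a unique positive zero $\theta_r$, and $\psi_r'(\theta_r)>0$.

*Theorem 3:* Let $G$ vary regularly with index $-\alpha$, $0<\alpha<1$, and let $0<r<1$. For a budget, put $c=\liminf k_n/\log\log n\in[0,\infty]$. The almost sure value of $\liminf\rho_n(k_n)$ is greater than $r$ if $c\theta_r>1$, and less than $r$ if $c\theta_r<1$. Consequently,
$$\limsup_{n\to\infty}\frac{\kappa_n(r)}{\log\log n}=\frac1{\theta_r}\qquad\text{almost surely}.\tag{12}$$

*Proof:* Put $Z_t(\theta)=\mathcal E\{e^{\theta g_{r,1}(y/t)}\}$. The substitution $\theta=\lambda s/k$ gives
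$$B_r(n,k,s)=\inf_{\theta\ge0}e^{-\theta k}Z_{s/k}(\theta)^n.$$
With $f(z)=e^{\theta g_{r,1}(z)}-1$, we have, as $t\to\infty$,
$$\frac{Z_t(\theta)-1}{G(t)}=\int_0^\infty f'(z)\frac{G(tz)}{G(t)}\,dz\ \longrightarrow\ \int_0^\infty f'(z)z^{-\alpha}dz=\psi_r(\theta).\tag{13}$$
On $(1,\infty)$, this is dominated convergence. On $(0,1)$, Karamata's theorem [13] gives $h(t)/G(t)=\int_0^1G(tz)\,dz/G(t)\to1/(1-\alpha)$, and Scheffé's lemma applies.

We first show that $c\theta_r>1$ implies $J(r)<\infty$. Choose a finite $c_1<c$ and $0<\theta<\theta_r$ with $c_1\theta>1$. By (13), there is $t_0$ such that $Z_t(\theta)\le1$ for $t\ge t_0$. For $t<t_0$, we have $g_{r,1}(y/t)\le1-(1-r)y/t_0$. The right side is bounded above and has mean $-\infty$. So there is $\theta_0>0$ with $Z_t(\theta_0)\le1$ for all $t<t_0$.

For large $s$, we can now bound $B_r(n,k_n,s)$ in each of three cases:

- if $n<s^{\alpha/2}$, it is at most $C_rs^{\alpha/2}h(s)=s^{-\alpha/2+o(1)}$, by (5);
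- if $s/k_n<t_0$, it is at most $e^{-\theta_0k_n}\le e^{-\theta_0s/t_0}$;
- otherwise, it is at most $e^{-\theta k_n}\le(\frac\alpha2\log s)^{-c_1\theta}$.

All three bounds are integrable at infinity against $ds/s$.

Next, we show that $c\theta_r<1$ implies $J(r)=\infty$. Choose $c_1\in(c,1/\theta_r)$. There are infinitely many $N$ with $k_N\le\ell:=c_1\log\log N$. For such an $N$ and $s\in[\sqrt N,N]$, set
$$t=s/\ell,\qquad n=\left\lceil\frac{\ell}{\psi_r'(\theta_r)\,G(t)}\right\rceil.$$
Since $G(t)\ge G(N)=N^{-\alpha+o(1)}$, we have $n\le N$ for large $N$. Hence $k_n\le\ell$ and
$$\frac1\ell\log\Phi_r(s)\ge\inf_{\theta\ge0}\Big(-\theta+\frac n\ell\log Z_t(\theta)\Big).$$
As $N\to\infty$, along any choice of the points $s$, the convex function in parentheses converges pointwise to $-\theta+\psi_r(\theta)/\psi_r'(\theta_r)$. This limit is strictly convex and attains its minimum $-\theta_r$ at $\theta_r>0$. By convexity, the infima also converge to $-\theta_r$. Therefore
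$$\int_{\sqrt N}^N\Phi_r(s)\,\frac{ds}s\ge(\log N)^{1-c_1\theta_r+o(1)}\longrightarrow\infty.$$

Finally, $\theta_r$ is continuous in $r$, because $\psi_r(\theta)$ is continuous in $r$ and changes sign at $\theta_r$. Each strict inequality for $c\theta_r$ thus persists under small changes of $r$, and Theorem 1 gives the first assertion. Applying it to budgets $k_n\sim c\log\log n$, with $c$ on either side of $1/\theta_r$, gives (12). ∎

Under the hypothesis of [2, Th. 3], $\tilde\kappa_n(r,\delta)$ is bounded in $n$ [2, eq. (40)]. Hence (12) shows that the factor $\log\log n$ in Theorem 2 cannot be replaced by one of smaller order.

## IV. Discussion

We now apply the test in three further regimes. The first recovers known results. The second can also be approached through strong laws for trimmed sums. The third lies outside every stable domain of attraction.

### A. Linear Budgets

Let $k_n=\lceil un\rceil$ with $0<u<1$. Put
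$$R(u)=\inf_{t>0}\frac{ut+\mathcal E\{(y-t)_+\}}{\mathcal E\{y\}}$$
if $\mathcal E\{y\}<\infty$, and $R(u)=1$ otherwise.

If $r<R(u)$, then $\mathcal E\{g_{r,t}(y)\}<ut$, and so $B_r(1/u,1,t)<1$, for all $t$. This function of $t$ is upper semicontinuous and, by (4), tends to zero at $0$ and $\infty$. Its supremum $\varepsilon$ is therefore less than one. For $un\ge1$, (2) gives
$$B_r(n,k_n,s)\le\varepsilon^{un-1}B_r\big(1/u,1,s/(un)\big).$$
Summing over $n$ and using (5), we get $J(r)<\infty$.

If $r>R(u)$, then $\mathcal E\{g_{r,t}(y)\}>u't$ for some $u'>u$ and all $t$ in an open interval. Jensen's inequality gives $B_r(n,k_n,k_nt)=1$ for these $t$ and all large $n$. Thus $\Phi_r=1$ on a half-line.

The value of (3) is therefore $R(u)$, in agreement with [3] and [4].

### B. The Cauchy Distribution

The case of the Cauchy distribution with $p=1$ was left open in [2], and its compressibility follows from [3]. Assume more generally that $G(v)\sim d/v$ with $d>0$. For every budget, we claim that almost surely
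$$\liminf_{n\to\infty}\rho_n(k_n)=\beta:=\min\Big(1,\ \liminf_{n\to\infty}\frac{\log k_n}{\log n}\Big).$$

Let $r<r_1<r_2<\beta$, and let $s$ be large. For $n<s^{r_1/r_2}$, (5) gives $B_r(n,k_n,s)=O(s^{r_1/r_2-1}\log s)$. For the other $n$, we have $s/k_n\le t:=s^{1-r_1}$. Take $\lambda=(\log s)/s$. Then $g_{r,t}(y)<0$ for $y>1/\lambda$, while $|\lambda g_{r,t}(y)|\le\lambda y\le1$ otherwise. So
$$\mathcal E\{e^{\lambda g_{r,t}(y)}\}-1\le\lambda\,\mathcal E\{g_{r,t}(y)+\lambda y^2;\ y\le1/\lambda\}=\lambda d\,(r-r_1+o(1))\log s<0.$$
Hence $B_r(n,k_n,s)\le1/s$ for these $n$, and $J(r)<\infty$.

Now let $\beta<r_1<r$. Infinitely many $n$ satisfy $k_n\le n^{r_1}$. For large such $n$ and $s\in[n,2n]$,
$$\mathcal E\{g_{r,s/k_n}(y)\mid y\le n\}\ge d\,(r-r_1+o(1))\log n\ge s/n.$$
Jensen's inequality yields $B_r(n,k_n,s)\ge P(y\le n)^n\to e^{-d}$. Thus $J(r)=\infty$.

### C. A Slowly Varying Tail

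Let $G(v)=v^{-\epsilon(v)}$ for large $v$, where $\epsilon(v)=1/\log\log v$. Put $\ell(v)=\log\log v/\log\log\log v$. For a budget $k_n\sim c\,\ell(n)$ with $0<c<\infty$, we claim that almost surely
$$\liminf_{n\to\infty}\rho_n(k_n)=\min(c,1).$$
Here all the energy is retained beyond a sharp finite threshold, which lies below the scale $\log\log n$.

The density of $y$ is asymptotic to $\epsilon(v)G(v)/v$. By Karamata's theorem, $a\sim\epsilon G$ and $h\sim G$.

Let $r<c_1<c$, and let $s$ be large. For $n<G(s)^{-1/2}$, (5) gives $B_r(n,k_n,s)=O(G(s)^{1/2})$. For the other $n$, we have $k_n\ge c_1\ell(s)$, and (4) gives
$$B_r(n,k_n,s)\le B_r(n,c_1\ell(s),s)\le(2C_r\epsilon(s))^{c_1\ell(s)/r}=(\log s)^{-c_1/r+o(1)}.$$
So $J(r)<\infty$.

Now let $c<r_1<r$. Put $n=\lceil\ell(s)/G(s)\rceil$, $t=s/k_n$, and $j=\lceil k_n/r_1\rceil$. Then $k_n\sim c\,\ell(s)$ and $G(r_1t/r)\sim G(s)$. Moreover, $w:=P(r_1t/r<y\le t)\asymp\epsilon(s)G(s)$. If $j$ of the $n$ samples lie in $(r_1t/r,t]$ and the others lie below this interval, then $\sum_{i\le n}g_{r,t}(y_i)\ge s$. By Chernoff's bound, $B_r(n,k_n,s)$ is at least the probability of this event. Therefore
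$$\Phi_r(s)\ge\Big(\frac{nw}{j}\Big)^j\big(1-G(r_1t/r)\big)^n=(\log s)^{-c/r_1+o(1)},$$
and $J(r)=\infty$.

## V. Conclusion

For any nonzero i.i.d. sequence and any nondecreasing $k_n\to\infty$, we identified the almost sure lower limit of the energy fraction in the $k_n$ largest terms. The test recovers the known answer for linear budgets and distinguishes among the distributions that the moment criterion declares compressible. It also shows that $\log\log n$ is the worst-case order of the price of an almost sure guarantee, in the sense of Theorem 2. Dependent sequences, and numbers of terms that are bounded or not monotone, are not covered.

## Appendix A: Proof of Lemma 2

By (2), it suffices to prove (4) for $k=1$. Let $X=g_{r,s}(y)$, and consider $\lambda$ such that $z=e^{\lambda rs}\ge2$. For $y\le v$, (1) and convexity give $e^{\lambda X}\le z^{\min(y/s,1)}\le1+zy/s$. For $y>v$, we have $X<-s$, so that $e^{\lambda X}\le1/2$. Hence
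$$\mathcal E\{e^{\lambda X}\}\le1+\frac{2z\,a(v)}{1-r}-\frac{G(v)}2\le1+\frac{3z\,a(v)}{1-r}-\frac{h(v)}2.$$
If $a(v)=0$, letting $z\to\infty$ gives $B_r(n,1,s)=0$. Otherwise, take
$$z=\frac{(1-r)(1/n+h(v))}{6a(v)}.$$
If $z\ge2$, the expectation is at most $1+1/(2n)$, and $B_r(n,1,s)^r\le e^{r/2}/z\le2/z$. If $z<2$, the bound $B_r(n,1,s)^r\le2/z$ is trivial. This proves (4).

For $k\ge1$, we have $B_r(n,k,s)\le B_r(n,1,s)\le B_r(n,1,s)^r$. With $v=2s/(1-r)$, the first bound in (5) follows from $a(v)\le h(v)\le h(s)$. For the second, note that $h$ is locally absolutely continuous, $0\le h\le1$, and $h'(v)=-a(v)/v$ almost everywhere. Thus
$$\int_0^\infty\frac{a(v)}{1/N+h(v)}\,\frac{dv}v\le\log(1+N).\qquad∎$$

## Appendix B: Proof of Lemma 3

Put $\Delta=r'-r$, $t=s/k$, and $A=-\log B_r(n,k,s)$. Let $\gamma_0=(1+2\Delta/3)/(1+\Delta)<1$. Choose $\eta\in(0,1/2)$ such that
$$\gamma:=\gamma_0\frac{1+\eta}{(1-\eta)^2}<1,$$
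and set
$$\varepsilon=\frac{\eta\Delta^3}{16},\qquad b=\frac4{\eta\Delta},\qquad K=\left\lceil\max\Big(\frac6\Delta,\ \frac1{(1-r')\varepsilon\eta}\Big)\right\rceil.$$
We write $D(\cdot\|\cdot)$ for relative entropy.

*Change of measure.* We claim that there is a probability law $\nu$ with
$$\int g_{r,t}\,d\nu\ge \frac sn,\qquad nD(\nu\|\mu)\le A.\tag{14}$$
Let $X=g_{r,t}(y)-s/n$, which is bounded above. Then $e^{-A/n}=\inf_{\lambda\ge0}\mathcal E\{e^{\lambda X}\}>0$. There are three cases.

- If $\mathcal E\{X\}\ge0$, take $\nu=\mu$.
- If $X\le0$ almost surely, then $e^{-A/n}=P(X=0)$. Take $\nu=\mu(\cdot\mid X=0)$.
- Otherwise, $\mathcal E\{X\}<0$ and $P(X>0)>0$, so the infimum is attained at some $\lambda>0$. The law $d\nu=e^{\lambda X+A/n}d\mu$ satisfies $\int X\,d\nu=0$ and $D(\nu\|\mu)=A/n$.

*Choice of $m$.* Let $\bar y=\int y\,d\nu$. By (14) and Definition 2, $s/n\le\bar y\le t/(1-r)$. By (1), the drift $d=\int g_{r',t}\,d\nu$ satisfies
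$$\max\big((1+\Delta)s/n,\ \Delta\bar y\big)\le d\le t.$$
Take $m=\lceil(1+\Delta/2)s/d\rceil$. Since $s/d\ge k\ge6/\Delta$, we have $m\le(1+2\Delta/3)s/d$. Therefore
$$m\le\gamma_0n,\qquad m\bar y\le2s/\Delta.\tag{15}$$

*Truncation.* Let $w=\nu(y>\varepsilon s)$. Markov's inequality gives $w\le\bar y/(\varepsilon s)\le\eta$ and $mw\le2/(\Delta\varepsilon)$. Let $\tilde\nu=\nu(\cdot\mid y\le\varepsilon s)$.

Since $\varepsilon s\ge t/(1-r')$, the function $g_{r',t}$ is negative on the discarded set. Thus $\int g_{r',t}\,d\tilde\nu\ge d$, and also $\int y\,d\tilde\nu\le\bar y$. Under $\tilde\nu^{\otimes m}$, the sum in (6) has mean at least $(1+\Delta/2)s$. Since $|g_{r',t}(y)|\le y\le\varepsilon s$, its variance is at most $m\varepsilon s\bar y\le2\varepsilon s^2/\Delta$.

Let $F$ be the event in (6). The inequalities of Chebyshev and Markov give
$$\tilde\nu^{\otimes m}(F)\ge1-\frac{8\varepsilon}{\Delta^3}-\frac2{\Delta b}=1-\eta.\tag{16}$$

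*Entropy bound.* Let $f=d\nu/d\mu$. There is a constant $C_\eta$ such that
$$-z\log z\le\eta\,(z\log z-z+1)+C_\eta z\qquad\text{for all } z\ge0.$$
Indeed, the first term on the right suffices near zero, and the second suffices elsewhere. The function $f\log f-f+1$ is nonnegative and has $\mu$-integral $D(\nu\|\mu)$. Applying the inequality on $\{y>\varepsilon s\}$, we get
$$D(\tilde\nu\|\mu)=\frac{\int_{y\le\varepsilon s}f\log f\,d\mu}{1-w}-\log(1-w)\le\frac{(1+\eta)D(\nu\|\mu)+C_\eta w}{1-\eta}+2w.$$
By (14), (15), and the bound on $mw$, it follows that $mD(\tilde\nu\|\mu)\le(1-\eta)\gamma A+C$, where $C$ depends only on $r$ and $r'$.

The data-processing inequality for the partition $\{F,F^c\}$ gives
$$\tilde\nu^{\otimes m}(F)\,\log\frac1{P(F)}\le mD(\tilde\nu\|\mu)+\log2.$$
With (16), this yields $\log(1/P(F))\le\gamma A+(C+\log2)/(1-\eta)$, which is (6). ∎

## Appendix C: Proof of Lemma 4

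By taking $C\ge e$, we may assume that $\Phi_{r'}(s)<1/e$. Fix any $A\ge1$ with $\Phi_{r'}(s)<e^{-A}$, and write $h=h(s)>0$. We divide the possible values of $n$ into three ranges.

*Small $n$.* If the event in (7) is realized by some $n\le e^{-A}/h$, then $S_n>s$. It follows that $\sum_{i\le e^{-A}/h}\min(y_i/s,1)\ge1$. By Markov's inequality, this has probability at most $e^{-A}$.

*Large $n$.* If the event is realized by some $n\ge n_+=\lceil2(A+b)/h\rceil$, then $S_{n_+}\le bs$. Since $e^{-z}\le1-\frac12\min(z,1)$ for $z\geq 0$,
$$P(S_{n_+}\le bs)\le e^b\big(\mathcal E\{e^{-y/s}\}\big)^{n_+}\le e^{b-n_+h/2}\le e^{-A}.$$

*Intermediate $n$.* Let $q=(r'/r)^{1/4}$. Choose $i_0$ such that $\lceil q^i\rceil\le q^{i+1}$ for all $i\ge i_0$, and set $n_0=q^{i_0+2}$. The remaining values of $n$ lie in an interval whose endpoints have ratio $2(A+b)e^A$. They meet at most $C'A$ of the blocks $[q^{i+2},q^{i+3})$, $i\ge i_0$, where $C'$ depends only on $q$ and $b$.

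Fix one block and put $m=\lceil q^i\rceil$. Every $n$ in the block satisfies $qm\le n\le q^3m$. Define
$$W_n=\sum_{l\le n}g_{r',s/k_m}(y_l),\qquad Z(\lambda)=\mathcal E\big\{e^{\lambda g_{r',s/k_m}(y)}\big\}.$$
Since $k_n\ge k_m$, (1) gives $g_{r,s/k_n}\le q^{-4}g_{r',s/k_m}$. So if $n$ realizes the event, then $W_n>q^4s$.

For any $\lambda'\ge0$, the process $e^{\lambda'W_n}Z(\lambda')^{-n}$ is a nonnegative martingale with mean one. By the maximal inequality, the probability that the event is realized in the block is at most
$$e^{-\lambda'q^4s}\max_{qm\le n\le q^3m}Z(\lambda')^n.\tag{17}$$
Since $B_{r'}(m,k_m,s)<e^{-A}$, there is $\lambda\ge0$ with $e^{-\lambda s}Z(\lambda)^m<e^{-A}$.

If $Z(\lambda)<1$, take $\lambda'=\lambda$. If $Z(\lambda)\ge1$, take $\lambda'=\lambda/q^3$, for which Jensen's inequality gives $Z(\lambda')^n\le Z(\lambda)^{n/q^3}\le Z(\lambda)^{qm}$. In both cases, (17) is at most $\big(e^{-\lambda s}Z(\lambda)^m\big)^q<e^{-qA}$.

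Adding the three ranges, the probability in (7) is at most
$$2e^{-A}+C'Ae^{-qA}\le Ce^{-A}.$$
Letting $e^{-A}$ decrease to $\Phi_{r'}(s)$ completes the proof. ∎

## References

[1] V. Cevher, "Learning with compressible priors," in *Adv. Neural Inf. Process. Syst.*, 2009.

[2] A. Amini, M. Unser, and F. Marvasti, "Compressibility of deterministic and random infinite sequences," *IEEE Trans. Signal Process.*, vol. 59, no. 11, pp. 5193–5201, 2011.

[3] R. Gribonval, V. Cevher, and M. E. Davies, "Compressible distributions for high-dimensional statistics," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, pp. 5016–5034, 2012.

[4] J. F. Silva and M. S. Derpich, "On the characterization of $\ell_p$-compressible ergodic sequences," *IEEE Trans. Signal Process.*, vol. 63, no. 11, pp. 2915–2928, 2015.

[5] J. F. Silva, "Compressibility analysis of asymptotically mean stationary processes," *Appl. Comput. Harmon. Anal.*, vol. 56, pp. 61–97, 2022.

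[6] W. E. Pruitt, "The contribution to the sum of the summand of maximum modulus," *Ann. Probab.*, vol. 15, no. 3, pp. 885–896, 1987.

[7] L. Horváth and Q.-M. Shao, "Large deviations and law of the iterated logarithm for partial sums normalized by the largest absolute observation," *Ann. Probab.*, vol. 24, no. 3, pp. 1368–1387, 1996.

[8] E. Haeusler and D. M. Mason, "Laws of the iterated logarithm for sums of the middle portion of the sample," *Math. Proc. Cambridge Philos. Soc.*, vol. 101, pp. 301–312, 1987.

[9] E. Haeusler, "A nonstandard law of the iterated logarithm for trimmed sums," *Ann. Probab.*, vol. 21, no. 2, pp. 831–860, 1993.

[10] M. Kesseböhmer and T. Schindler, "Strong laws of large numbers for intermediately trimmed sums of i.i.d. random variables with infinite mean," *J. Theoret. Probab.*, vol. 32, pp. 702–720, 2019.

[11] W. Ogryczak and A. Tamir, "Minimizing the sum of the $k$ largest functions in linear time," *Inf. Process. Lett.*, vol. 85, no. 3, pp. 117–122, 2003.

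[12] Q.-M. Shao, "Self-normalized large deviations," *Ann. Probab.*, vol. 25, no. 1, pp. 285–328, 1997.

[13] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge, U.K.: Cambridge Univ. Press, 1987.
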